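\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\negl}{\mathrm{negl}}

\begin{document}

\title{How Much Does Monotonicity Help?\\ Correcting Additive Errors Sampled by Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how well efficient codes can correct additive errors sampled by monotone circuits, a question raised by Yasunaga.
Let $Z$ be a distribution over $\bin^n$ of entropy at most $m$ that is a monotone function of uniform bits, where $n/m$ exceeds a suitable constant.
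We show unconditionally that a linear code with polynomial-size encoder and decoder corrects $Z$ at rate $\Omega(1/m)$ with error probability $0.42$.
Assuming one-way functions secure against circuits, neither parameter can be improved by much.
For every constant $\epsilon\in(0,1)$,
(a) a polynomial-size monotone circuit with $n^\epsilon$ random input bits forces error probability $1/e-o(1)\approx 0.37$ on every efficient code whose message length tends to infinity; and
(b) for $n^\epsilon\le m\le n$, such a circuit with $m$ random input bits makes every efficient code of rate $\omega(n^\epsilon/m)$ fail with probability $1-o(1)$.
If the channel is used many times independently, the error probability can be made to vanish at rate $\Omega(1/m)$, while (b) still holds.
\end{abstract}

\section{Introduction}

An additive channel adds to the codeword an error vector drawn from a fixed distribution $Z$ over $\bin^n$.
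If $Z$ is supported on $2^m$ strings, a random linear code corrects it at rate about $1-m/n$, no matter how many bits are flipped.
The decoder, however, searches the whole support.

Yasunaga~\cite{Yas15} asked whether efficient decoding becomes possible when $Z$ has an efficient sampler.
In general it does not.
If $Z$ is the output of a pseudorandom generator, not even one bit can be sent.
He also gave, relative to an oracle, hard error distributions that are not pseudorandom, and showed that errors from a linear subspace are easy.
To locate the boundary, he proposed to study weaker samplers, and named monotone circuits as a candidate.

Monotone circuits are a good test case.
They can compute one-way functions, if any exist, but they cannot compute pseudorandom generators~\cite{GI12}.
Hence the obstacle above disappears, and yet the decoder cannot hope to invert the sampler.
This leaves the following question:
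\begin{quote}
\emph{How many bits can be sent efficiently through every monotone channel of entropy $m$, and how reliably?}
\end{quote}

The answer turns out to lie strictly between the two extremes.
Assuming one-way functions, about $n/m$ bits can be sent in the worst case, and the best achievable error probability is a constant between $1/e=0.367\ldots$ and $\sqrt2-1=0.414\ldots$.
Shortening the message does not remove this error.

\subsection{The Setting}

A message $x\in\bin^k$ is sent as $\Enc(x)\in\bin^n$, and the decoder receives $\Enc(x)+F(y)$.
Here the \emph{seed} $y$ is uniformly random, $F$ is monotone, and addition is modulo $2$.
As in~\cite{Yas15}, the code may depend on the error distribution, and the number of flipped bits is unrestricted.
Efficient means computable by polynomial-size circuits.

In the positive results, $F$ may have any complexity and any seed length, and only the entropy of its output is bounded.
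In the negative results, $F$ is a polynomial-size circuit of AND and OR gates, its seed length is bounded, and the encoder need not be efficient.

\subsection{Main Results}

\paragraph{A constant error probability is unavoidable.}
We show that a monotone circuit can run any given sampler faithfully with probability $1/e-o(1)$, at polynomial cost.
Assuming one-way functions, this gives monotone errors of entropy at most $n^\epsilon$ on which every efficient code for $k$-bit messages fails with probability at least $(1-2^{-k})/e-o(1)$.
Assuming one-way permutations, the errors can be made flat, for codes with $k\ge n^\epsilon$.

\paragraph{The rate is at most about $1/m$.}
Assuming one-way functions, for $n^\epsilon\le m\le n$ there are monotone errors of entropy at most $m$ on which an efficient code of rate $R$ succeeds with probability at most $n^\epsilon/(mR)+\negl(n)$.
The bound also holds for polynomially many independent uses of the channel.

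\paragraph{Positive results.}
If $n/m$ exceeds a constant depending on $\epsilon$, every monotone error distribution of entropy $m$ is efficiently correctable at rate $\Omega_\epsilon(1/m)$ with error probability $\sqrt2-1+\epsilon$.
Almost all failures are detected, so the code turns the channel into an erasure channel on packets of $\Omega(n/m)$ bits.
With many independent uses, the error probability tends to zero at rate $\Omega(1/m)$.

The code rests on a structure theorem.
With probability at least $2-\sqrt2-\epsilon$, the error vector has correlation $\Omega_\epsilon(1/\sqrt m)$ with one of a constant number of fixed strings.

\medskip
We do not close the gap between $1/e$ and $\sqrt2-1$.
The positive result holds with a combinatorial constant $\kappa\le\sqrt2-1$ in place of $\sqrt2-1$, and a conjecture of Behague et al.~\cite{BKMW23} implies $\kappa\le1/e$.
Under that conjecture the two bounds on the error probability coincide.
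Table~\ref{tb:result} lists the results.

\begin{table}[t]
\centering
\caption{Efficient correction of monotone errors $Z$ of entropy at most $m$}\label{tb:result}
\smallskip
\small
\begin{tabular}{llll}
\hline\hline
\textbf{Entropy} & \textbf{Correctability} & \textbf{Assumption} & \textbf{Reference}\\
\hline\hline
$m=n^\epsilon$ & $\exists Z$: error $\ge(1-2^{-k})/e-o(1)$ for all $k\ge1$ & one-way function & Theorem~\ref{th:floor}\\
$m=n^\epsilon$ & $\exists$ flat $Z$: error $\ge1/e-o(1)$ for $k\ge n^\epsilon$ & one-way permutation & Proposition~\ref{prop:flat}\\
$n^\epsilon\le m\le n$ & $\exists Z$: error $1-o(1)$ for $R=\omega(n^\epsilon/m)$ & one-way function & Theorem~\ref{th:rate}\\
\hline
$m\le n/C_\epsilon$ & $\forall Z$: error $\le\sqrt2-1+\epsilon$ at $R=\Omega_\epsilon(1/m)$ & none & Theorem~\ref{th:code}\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Codes for computationally bounded channels go back to Lipton~\cite{Lip94}, and were developed by Guruswami and Smith~\cite{GS16} among others.
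That line of work bounds the number of flipped bits.
Bauwens and Zimand~\cite{BZ20} allow arbitrary sets of error vectors, with decoders that are in general inefficient.
We know of no earlier coding theorem for monotone samplers.

The closest result is that of Goldreich and Izsak~\cite{GI12}, who distinguish every length-increasing monotone generator from uniform with inverse-polynomial advantage.
Such an advantage does not by itself transmit a message.
In the other direction, the slice functions of Berkowitz~\cite{Ber82} let a monotone circuit imitate any sampler, but only with probability $o(1)$.
For a constant probability one needs many pairwise incomparable sets of constant total measure.
Talagrand's random DNF~\cite{Tal96} provides them, as does the construction of Behague et al.~\cite{BKMW23}, which attains $1/e$.
Both have size at least the number of sets.
We attain $1/e$ with exponentially many sets and polynomial size.

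Our bound on the rate adapts O'Donnell's hardness amplification~\cite{OD04}.
Dachman-Soled et al.~\cite{DLM09} combined that method with slice functions to show that weak learners for monotone functions~\cite{BBL98} are nearly optimal, and we use the same combination.
Our structure theorem combines the separation theorem of Arora, Rao, and Vazirani~\cite{ARV09} with a correlation inequality of Gladkov~\cite{Gla23}.
The decoder uses two familiar devices, a random permutation of the positions~\cite{Lip94} and a short hash that prunes a list~\cite{Lan04}.

\subsection{Organization}

Section~\ref{sec:pre} contains the definitions and the results we quote.
Section~\ref{sec:floor} proves the bound on the error probability, and Section~\ref{sec:rate} the bound on the rate.
The codes are constructed in Section~\ref{sec:positive}.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $U_r$ is uniform over $\bin^r$.
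For $A\subseteq\bin^r$, let $\mu(A)=|A|/2^r$.
The Hamming weight of $z$ is $|z|$, and $d(z,z')=|z+z'|/n$ is the relative distance on $\bin^n$.
We write $y\le y'$ if $y_i\le y'_i$ for all $i$.
A function $F$ is \emph{monotone} if $y\le y'$ implies $F(y)\le F(y')$.
Entropy means Shannon entropy, and a distribution is \emph{flat} if it is uniform on its support.
We write $Z^t$ for the concatenation of $t$ independent samples of $Z$.

\begin{definition}
A distribution $Z$ over $\bin^n$ is \emph{monotone} if $Z=F(U_r)$ for some $r$ and some monotone $F$.
A family of such distributions, one for each large $n$, is \emph{monotone samplable with seed length $r$} if $F$ has polynomial-size circuits of AND gates, OR gates, and constants.
\end{definition}

The entropy is at most the seed length.
All samplers in this paper can be built in polynomial time from their parameters, so they are samplable in the sense of~\cite{Yas15}.

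\begin{definition}
A \emph{code} of rate $k/n$ is a pair $\Enc:\bin^k\to\bin^n$ and $\Dec:\bin^n\to\bin^k\cup\{\bot\}$.
Its \emph{error probability} on $Z$ is $\max_x\Pr_{z\sim Z}[\Dec(\Enc(x)+z)\ne x]$.
Its \emph{undetected error probability} is defined in the same way, counting only outputs other than $x$ and $\bot$.
\end{definition}

Our negative results hold even for a uniformly random message.

Cryptographic primitives are assumed to be secure against polynomial-size circuits.
If one-way functions exist, then for every $\lambda=n^{\Omega(1)}$ there is a pseudorandom generator $G:\bin^\lambda\to\bin^n$~\cite{HILL99}.
If one-way permutations exist, $G$ can be taken injective~\cite{GL89}.
A message and its codeword can be wired into a distinguisher.
Therefore, whatever the encoder, replacing a pseudorandom string by a uniform one in the errors changes the success probability of an efficient decoder only negligibly.

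By De Morgan's laws, every circuit with inputs $s_1,\dots,s_\lambda$ is equivalent to a monotone circuit of at most twice the size in the literals $s_j,\neg s_j$.
One way to supply the negated literals is the following.

\begin{lemma}[Berkowitz~\cite{Ber82}]\label{lem:slice}
Suppose $f:\bin^r\to\bin$ has a circuit of size $S$, is $0$ on inputs of weight less than $w$, and is $1$ on inputs of weight greater than $w$.
Then $f$ has a monotone circuit of size $O(S)+\mathrm{poly}(r)$.
\end{lemma}

We use Harris's inequality~\cite{Har60}: for independent bits, the probability that several decreasing events all occur is at least the product of their probabilities.
We also use the following strengthening.

\begin{lemma}[Gladkov~{\cite[Theorem~2.1]{Gla23}}]\label{lem:gladkov}
Let $A,C_1,\dots,C_K,B$ be a partition of $\bin^r$ with $K\ge2$ such that every $A\cup C_i$ is closed upwards.
Then $\mu(A)\mu(B)\ge\sum_{i<j}\mu(C_i)\mu(C_j)$.
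\end{lemma}

The last tool is geometric.

\begin{lemma}[Arora, Rao, and Vazirani~{\cite[Theorem~1]{ARV09}}]\label{lem:arv}
There is a constant $a\in(0,1)$ with the following property.
Let $z_1,\dots,z_N\in\bin^n$, not necessarily distinct, and suppose that for every $i$ at least $N/2$ indices $j$ satisfy $d(z_i,z_j)>1/4$.
Then there are $S,T\subseteq[N]$, each of size at least $aN$, such that $d(z_i,z_j)\ge a/\sqrt{\log N}$ for all $i\in S$ and $j\in T$.
\end{lemma}

In~\cite{ARV09} this is stated for unit vectors whose squared distances obey the triangle inequality and sum to $\Omega(N^2)$.
To obtain the form above, map $z$ to the vector with entries $(-1)^{z_i}/\sqrt n$.
The squared distances are then $4d(z,z')$, and their sum over all pairs is at least $N^2/4$.

\section{Errors That Are Often Pseudorandom}\label{sec:floor}

To run a generator $G$, a monotone circuit needs a random string $s$ together with its complement.
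We obtain both from a random graph in which the expected number of source--sink paths is one.
A monotone circuit can tell which vertices lie on such a path.
When there is exactly one path, its vertices spell out $s$, and the statements ``$s_j=0$'' and ``$s_j=1$'' are both monotone.

Let $\lambda\ge2$, and let $W=4^h$ be the least power of $4$ with $W\ge\lambda^4$.
The directed graph has a source, a sink, and layers $V_1,\dots,V_\lambda$, each a copy of $\bin^{2h}$.
It contains all edges from the source to $V_1$, from $V_j$ to $V_{j+1}$, and from $V_\lambda$ to the sink.
An edge at the source or the sink has $h$ seed bits of its own, and every other edge has $2h$.
An edge is \emph{open} if all of its bits are $1$, which happens with probability $W^{-1/2}$ and $W^{-1}$, respectively.
The seed length is $r=O(\lambda^9\log\lambda)$.

Let $E\subseteq\bin^r$ be the set of seeds for which exactly one source--sink path is open.
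For $y\in E$, the \emph{label} $s(y)\in\bin^\lambda$ lists the first bits of the $\lambda$ inner vertices of that path.

\begin{lemma}\label{lem:unique}
We have $\mu(E)\ge1/e-4/\lambda$.
\end{lemma}
\begin{proof}
There are $W^\lambda$ paths, and each is open with probability $W^{-\lambda}$.
Fix a path $P$.
By symmetry,
\[
\mu(E)=\Pr[\text{no other path is open}\mid P\text{ is open}].
\]
For another path $Q$, let $A(Q)\subsetneq[\lambda]$ be the set of layers in which $Q$ meets $P$.
Paths with $A(Q)=\emptyset$ share no edge with $P$.
By Harris's inequality, none of them is open with conditional probability at least $(1-W^{-\lambda})^{W^\lambda-1}\ge1/e$.

Now fix $A$ with $\emptyset\ne A\subsetneq[\lambda]$.
Suppose that it consists of $\rho$ maximal intervals, and let $\tau=|A\cap\{1,\lambda\}|$.
A path with $A(Q)=A$ shares with $P$ exactly $|A|-\rho$ edges between layers and $\tau$ edges at the source or sink.
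It is therefore open with conditional probability $W^{-\lambda+|A|-\rho+\tau/2}$.
There are at most $W^{\lambda-|A|}$ such paths, so one of them is open with conditional probability at most $W^{-(2\rho-\tau)/2}$.

The number $2\rho-\tau$ is the size of the set of $j\in[\lambda-1]$ for which exactly one of $j,j+1$ is in $A$.
Each nonempty subset of $[\lambda-1]$ arises in this way from exactly two sets $A$.
Summing over $A$ gives
\[
2\bigl((1+W^{-1/2})^{\lambda-1}-1\bigr)\le2(e^{1/\lambda}-1)\le4/\lambda .
\]
Subtracting this from $1/e$ proves the lemma.
\end{proof}

For $u\in\bin^\lambda$, rename the vertices by adding $u_j$ to the first bit of every vertex of $V_j$.
This induces a permutation $\pi_u$ of the seed bits, and $\pi_u\pi_{u'}=\pi_{u+u'}$.
Define $y^\circ=\pi_{s(y)}(y)$ for $y\in E$, and $y^\circ=y$ for $y\notin E$.

\begin{lemma}\label{lem:simulate}
For $y$ uniform in $E$, the label $s(y)$ is uniform and independent of $y^\circ$.
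For every circuit $G$ of size $S$ with $\lambda$ inputs, there is a monotone circuit $F$ of size $O(S)+\mathrm{poly}(\lambda)$ with $F(y)=G(s(y))$ for all $y\in E$.
\end{lemma}
\begin{proof}
Each $\pi_u$ maps $E$ onto itself and adds $u$ to the label.
Hence $y\mapsto(s(y),y^\circ)$ is a bijection from $E$ to $\bin^\lambda\times\{y\in E:s(y)=0^\lambda\}$, which gives the first claim.

Working layer by layer, a monotone circuit finds the vertices that are reachable from the source by open edges, and those from which the sink is reachable.
It can thus compute, for $j\in[\lambda]$ and $b\in\bin$, the bit $p_{j,b}$ indicating that some open source--sink path visits a vertex of $V_j$ whose first bit is $b$.
For $y\in E$ we have $p_{j,1}=s_j(y)$ and $p_{j,0}=\neg s_j(y)$.
Feed these literals to the monotone form of $G$.
\end{proof}

The two lemmas give the bound on the error probability.

\begin{theorem}\label{th:floor}
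Assume that one-way functions exist, and let $\epsilon\in(0,1)$ be a constant.
There is a monotone samplable $Z$ over $\bin^n$ with seed length at most $n^\epsilon$ on which every code with $k\ge1$ message bits and an efficient decoder has error probability at least $(1-2^{-k})/e-o(1)$.
\end{theorem}
\begin{proof}
Let $\lambda=\lfloor n^{\epsilon/10}\rfloor$, so that $r\le n^\epsilon$ for large $n$.
Apply Lemma~\ref{lem:simulate} to a pseudorandom generator $G:\bin^\lambda\to\bin^n$, and let $Z=F(U_r)$.
Conditioned on $E$, the error is distributed as $G(U_\lambda)$.
A uniform error would make the received word independent of the message.
So, conditioned on $E$, a uniform message is decoded correctly with probability at most $2^{-k}+\negl(n)$.
Lemma~\ref{lem:unique} completes the proof.
\end{proof}

This distribution need not be flat, whereas~\cite{Yas15} mainly treats flat ones.
We can flatten it by appending all the information in the seed except the label.

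\begin{proposition}\label{prop:flat}
Assume that one-way permutations exist, and let $\epsilon\in(0,1)$ be a constant.
There is a flat, monotone samplable $Z$ over $\bin^n$ with seed length at most $n^\epsilon$ on which every code with $k\ge n^\epsilon$ message bits and an efficient decoder has error probability at least $1/e-o(1)$.
\end{proposition}
\begin{proof}
Let $\lambda=\lfloor n^{\epsilon/21}\rfloor$.
For $0\le w\le r$, let $\Phi_w(y)$ be $0^{r+2}$ if $|y|<w$, $(y^\circ,0,1)$ if $|y|=w$, and $1^{r+2}$ if $|y|>w$.
By Lemma~\ref{lem:slice}, $\Phi=(\Phi_0,\dots,\Phi_r)$ has polynomial-size monotone circuits.
Its output length $\ell=(r+1)(r+2)$ is at most $n^\epsilon/2$ for large $n$.
Since $|y^\circ|=|y|$, the strings $\Phi(y)$ and $y^\circ$ determine each other.

Apply Lemma~\ref{lem:simulate} to an injective generator $G:\bin^\lambda\to\bin^{n-\ell}$, and let the error be $(F(y),\Phi(y))$.
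This map is injective.
Indeed, if $y^\circ\notin E$, then $y=y^\circ$.
Otherwise $y\in E$, the string $F(y)$ determines $s(y)$, and $y=\pi_{s(y)}(y^\circ)$.
Hence $Z$ is flat.

Conditioned on $E$, the label is uniform and independent of $\Phi(y)$.
We may therefore replace $F(y)$ by an independent uniform string at negligible cost.
The first $n-\ell$ received bits are then independent of the message, and for each value of these bits the decoder has at most $2^\ell$ possible outputs.
The success probability conditioned on $E$ is thus at most $2^{\ell-k}+\negl(n)=o(1)$, and Lemma~\ref{lem:unique} applies.
\end{proof}

\section{Errors with Small Bias}\label{sec:rate}

The errors of Section~\ref{sec:floor} are known to be hard only on the event $E$.
To bound the rate, we need errors that are hard almost always.
We take many independent strings, each of which is $0^n$, $1^n$, or pseudorandom, and combine them position by position with a monotone function $f$.
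The result looks like the noise of a binary symmetric channel whose crossover probability depends on which strings are constant.
The task is to choose $f$ so that this probability is very close to $1/2$.

A \emph{$q$-random restriction} $\omega$ treats the variables independently.
It leaves a variable free with probability $q$, and otherwise fixes it to a uniform bit.
For a Boolean function $f$, let $\beta_f(\omega)$ be the mean of $2f-1$ over uniform values of the free variables.
The function in the next lemma, a tribes function composed with recursive majority, is the one used in~\cite{OD04}.

\begin{lemma}\label{lem:combine}
For every $q\in(0,1]$ and integer $w\ge2$, there is a monotone read-once circuit $f$ of AND, OR, and three-input majority gates, with $K\le3\cdot2^ww^5/q^4$ variables, such that $\Exp[\beta_f(\omega)^2]\le9\cdot2^{-w}$ for a $q$-random restriction $\omega$.
\end{lemma}
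\begin{proof}
Let $g_h$ be the complete ternary tree of majority gates of depth $h$, and let $\rho_h=\Exp[\beta_{g_h}^2]$.
Then $\rho_0=1-q$, and $\Exp[\beta_{g_h}]=0$ by symmetry.
The majority of three independent signs with means $\beta_1,\beta_2,\beta_3$ has mean $(\beta_1+\beta_2+\beta_3-\beta_1\beta_2\beta_3)/2$.
Hence $\rho_{h+1}=(3\rho_h+\rho_h^3)/4$, and
\[
\frac{\rho_{h+1}}{1-\rho_{h+1}}=\frac{\rho_h}{1-\rho_h}\cdot\frac{3+\rho_h^2}{4+\rho_h+\rho_h^2}\le\frac34\cdot\frac{\rho_h}{1-\rho_h}.
\]
It follows that $\rho_h\le(3/4)^h/q$.
Take the least $h$ with $(3/4)^h\le q/w$.
Then $\rho_h\le1/w$ and $3^h\le3(w/q)^4$.

Let $p=2^{-w}$, and let $L\le2^w$ be the least integer with $(1-p)^L\le1/2$.
Define $f$ as the OR of $L$ terms, each the AND of $w$ copies of $g_h$, all on disjoint variables.
The number of variables is $Lw3^h$, which satisfies the stated bound.

Let $p_j(\omega)$ be the probability, given $\omega$, that term $j$ is $1$.
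The $p_j$ are independent, with $\Exp[p_j]=p$ and $\Exp[p_j^2]=p^2(1+\rho_h)^w\le ep^2$.
We have $\beta_f=1-2X$ for $X=\prod_j(1-p_j)$.
By the choice of $L$, we have $(1-p)/2\le\Exp[X]\le1/2$.
Since $p\le1/4$ and $Lp\le1$,
\[
\frac{\Exp[X^2]}{\Exp[X]^2}\le\Bigl(1+\frac{(e-1)p^2}{(1-p)^2}\Bigr)^L\le e^{4p}\le1+8p .
\]
Therefore $\Exp[\beta_f^2]=4\,\mathrm{Var}[X]+(1-2\Exp[X])^2\le8p+p^2\le9p$.
\end{proof}

We also need a simple converse for nearly unbiased noise.

\begin{lemma}\label{lem:converse}
Let the error consist of $N$ independent bits, the $i$th being $1$ with probability $(1+\beta_i)/2$.
If $\sum_i\beta_i^2\le k/3$, then every code decodes a uniform $k$-bit message correctly with probability at most $2^{-k/4}$.
\end{lemma}
\begin{proof}
The error has collision probability $\chi=2^{-N}\prod_i(1+\beta_i^2)\le2^{-N}e^{k/3}$.
The sets $D_x=\Dec^{-1}(x)$ are disjoint.
Applying the Cauchy--Schwarz inequality twice bounds the success probability by
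\[
2^{-k}\sum_x\sqrt{|D_x|\,\chi}\le2^{-k}\sqrt{2^k2^N\chi}\le2^{-k/2}e^{k/6}\le2^{-k/4}.\qedhere
\]
\end{proof}

We can now bound the rate.

\begin{theorem}\label{th:rate}
Assume that one-way functions exist.
Let $\epsilon\in(0,1)$ be a constant, and let $n^\epsilon\le m\le n$.
There is a monotone samplable $Z$ over $\bin^n$ with seed length at most $m$ such that the following holds for every $t$ with $1\le t\le\mathrm{poly}(n)$.
On $Z^t$, every code of rate $R$ with an efficient decoder decodes a uniform message correctly with probability at most $n^\epsilon/(mR)+\negl(n)$.
\end{theorem}
\begin{proof}
Let $\lambda=\lfloor n^{\epsilon/6}\rfloor$, and let $G:\bin^\lambda\to\bin^n$ be a pseudorandom generator.
For $y\in\bin^{2\lambda}$, define
\[
B(y)=\begin{cases}
0^n&\text{if }|y|<\lambda,\\
G(\mathrm{rank}(y)\bmod2^\lambda)&\text{if }|y|=\lambda,\\
1^n&\text{if }|y|>\lambda,
\end{cases}
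\]
where $\mathrm{rank}(y)$ is the lexicographic rank among strings of weight $\lambda$.
By Lemma~\ref{lem:slice}, $B$ has polynomial-size monotone circuits.
The middle case has probability $q=\binom{2\lambda}{\lambda}4^{-\lambda}\ge1/(3\lambda)$.
In that case the input of $G$ is within statistical distance $3\lambda2^{-\lambda}$ of uniform.
So $B(U_{2\lambda})$ is computationally indistinguishable from an \emph{ideal block}, which is uniform with probability $q$, and is otherwise $0^n$ or $1^n$ with equal probability.

Put $\Lambda=500(\lambda\log n)^5$ and $w=\lfloor\log(m/\Lambda)\rfloor$.
For large $n$ we have $55\Lambda\le n^\epsilon$, and so $2\le w\le\log n$.
Take $f$ and $K$ from Lemma~\ref{lem:combine}.
For independent uniform $y^1,\dots,y^K$, define the error by
\[
z_i=f\bigl(B(y^1)_i,\dots,B(y^K)_i\bigr)\qquad(i\in[n]).
\]
This is a polynomial-size monotone circuit, and its seed length is $2\lambda K\le486(\lambda w)^52^w\le m$.

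By a hybrid argument, we may replace all $tK$ blocks in $Z^t$ by ideal blocks at negligible cost.
In the $j$th use of the channel, the types of the $K$ blocks form a $q$-random restriction $\omega_j$.
Given $\omega_1,\dots,\omega_t$, all $tn$ error bits are independent, and those of the $j$th use are $1$ with probability $(1+\beta_f(\omega_j))/2$.
We have $\Exp[\beta_f(\omega_j)^2]\le9\cdot2^{-w}\le18\Lambda/m$.
With $k=Rtn$, Markov's inequality gives
\[
\Pr\Bigl[n\sum_j\beta_f(\omega_j)^2>k/3\Bigr]\le\frac{54\Lambda}{mR}.
\]
Outside this event, Lemma~\ref{lem:converse} bounds the success probability by $2^{-k/4}\le3/k\le3/(mR)$.
The total is at most $55\Lambda/(mR)\le n^\epsilon/(mR)$.
\end{proof}

If the generator is subexponentially secure, $\lambda$ may be taken polylogarithmic in $n$.
The same proof then replaces $n^\epsilon$ by a polylogarithmic factor.

\section{Positive Results}\label{sec:positive}

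We now show that every monotone distribution can be corrected with nearly the parameters allowed by Theorems~\ref{th:floor} and~\ref{th:rate}.

\subsection{The Structure of Monotone Errors}

Two kinds of error vectors are easy to guess approximately.
A vector whose weight is not close to $n/2$ is correlated with $0^n$ or $1^n$.
A vector with much probability mass nearby is close to one of a few samples from $Z$.
We must bound the probability of the remaining vectors.

The idea is as follows.
Because the entropy is small, Lemma~\ref{lem:arv} lets us cut the remaining vectors into clusters of small probability that are at distance $\Omega(1/\sqrt m)$ from each other.
Two comparable vectors of nearly equal weight are closer than this.
So the seeds of different clusters are incomparable, and such sets cannot fill much of the cube.

Call sets $C_1,\dots,C_K\subseteq\bin^r$ \emph{incomparable} if $y\le y'$ never holds for $y\in C_i$ and $y'\in C_j$ with $i\ne j$.
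In particular, they are disjoint.
Let $\kappa(\eta)$ be the supremum of $\sum_i\mu(C_i)$ over all $r$ and all incomparable sets with every $\mu(C_i)\le\eta$.
This is nondecreasing in $\eta$, and we define $\kappa=\lim_{\eta\to0}\kappa(\eta)$.
The following calculation is essentially in~\cite[Section~4.1]{Gla23}.

\begin{lemma}\label{lem:kappa}
We have $\kappa(\eta)\le\sqrt2-1+\eta$, and hence $\kappa\le\sqrt2-1$.
\end{lemma}
\begin{proof}
Let $c=\sum_i\mu(C_i)$.
We may assume $c>\eta$, so $K\ge2$.
Let $C_i^\uparrow$ be the upward closure of $C_i$.
Let $A$ be the set of points in at least two of these closures, and $B$ the set of points in none.
By incomparability, $C_i\subseteq C_i^\uparrow\setminus A$, so $\mu(A)+\mu(B)\le1-c$.
Lemma~\ref{lem:gladkov}, applied with the sets $C_i^\uparrow\setminus A$, gives
\[
\frac{(1-c)^2}{4}\ge\mu(A)\mu(B)\ge\sum_{i<j}\mu(C_i)\mu(C_j)\ge\frac{c^2-\eta c}{2}\ge\frac{(c-\eta)^2}{2}.
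\]
Thus $1-c\ge\sqrt2(c-\eta)$, which implies the claim.
\end{proof}

Behague et al.~\cite[Conjecture~5.1]{BKMW23} conjecture that, for fixed $K$ and $r\to\infty$, the largest geometric mean of the measures of $K$ incomparable sets tends to $(K-1)^{K-1}/K^K$.
This would give $\kappa\le1/e$.
Indeed, sets of measure at most $\eta$ and total measure $c$ can be merged into $K$ groups of measure at least $c/K-\eta$, and unused coordinates can be added freely.
Letting $\eta\to0$ would give $\kappa\le(1-1/K)^{K-1}$ for every $K$.
None of our theorems relies on the conjecture.

Let $P$ denote the probability measure of $Z$.
Call $z$ \emph{$\gamma$-balanced} if $\bigl||z|/n-1/2\bigr|\le\gamma$, and \emph{$\eta$-light} if $P(\{z':d(z,z')\le1/4\})\le\eta/4$.

\begin{theorem}\label{th:structure}
For every $\eta\in(0,1/2)$ there is $c_\eta\in(0,1/4]$ such that the following holds.
Let $Z$ be a monotone distribution of entropy at most $m$, where $m\ge1$, and let $\gamma=c_\eta/\sqrt m$.
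Then
\[
\Pr_{z\sim Z}[z\text{ is $\gamma$-balanced and $\eta$-light}]\le\kappa(\eta)+2\eta .
\]
\end{theorem}
\begin{proof}
With $a$ from Lemma~\ref{lem:arv}, set
\[
M=\frac m\eta,\qquad D=\Bigl\lceil\frac2a\ln\frac1\eta\Bigr\rceil,\qquad J=\Bigl\lceil\frac D\eta\Bigr\rceil,\qquad c_\eta=\frac{a\sqrt\eta}{4(J+1)}.
\]
Then $2\gamma J<a/(2\sqrt M)\le a/\sqrt{M+1}$.
By Markov's inequality applied to $\log(1/P(z))$, the strings with $P(z)<2^{-M}$ have total probability at most $\eta$.
Let $Y_0$ be the set of $\eta$-light strings with $P(z)\ge2^{-M}$.

First, we show that every $Y\subseteq Y_0$ with $P(Y)>\eta$ has a partition into $Y'$, $Y''$, and $Y^*$ such that
\begin{equation}\label{eq:split}
d(Y',Y'')>2\gamma,\qquad P(Y'),\,P(Y'')\le(1-a/2)P(Y),\qquad P(Y^*)\le P(Y)/J.
\end{equation}
Form a list in which each $z\in Y$ appears $\lceil2^MP(z)\rceil$ times.
This multiplicity lies between $2^MP(z)$ and $2^{M+1}P(z)$, so the length $N$ of the list satisfies $2^MP(Y)\le N\le2^{M+1}$.
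By lightness, at most $2^{M+1}\eta/4\le N/2$ entries are within distance $1/4$ of any given entry.
Hence Lemma~\ref{lem:arv} applies.
Let $S,T\subseteq Y$ be the sets of strings that occur in the two parts it provides.
Each has probability at least $aN/2^{M+1}\ge(a/2)P(Y)$, and $d(S,T)\ge a/\sqrt{M+1}>2\gamma J$.

The sets $\{z\in Y:2\gamma(j-1)<d(z,S)\le2\gamma j\}$, for $j\in[J]$, are disjoint.
Choose $j$ for which this set has probability at most $P(Y)/J$, and call it $Y^*$.
Put
\[
Y'=\{z\in Y:d(z,S)\le2\gamma(j-1)\},\qquad Y''=\{z\in Y:d(z,S)>2\gamma j\}.
\]
The triangle inequality gives $d(Y',Y'')>2\gamma$.
Since $S\subseteq Y'$ and $T\subseteq Y''$, the rest of~\eqref{eq:split} follows.

Next, we start from $Y_0$ and proceed in rounds.
In each round we split every current part of probability more than $\eta$ according to~\eqref{eq:split}, and discard the sets $Y^*$.
As $(1-a/2)^D\le\eta$, the process ends within $D$ rounds.
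Each round discards probability at most $1/J$, so at most $\eta$ is discarded in all.
We are left with parts $Y_1,\dots,Y_K$, each of probability at most $\eta$, whose pairwise distances exceed $2\gamma$.

Finally, write $Z=F(U_r)$ with $F$ monotone.
Let $C_i$ be the set of seeds $y$ such that $F(y)$ is $\gamma$-balanced and lies in $Y_i$.
Suppose that $y\in C_i$, $y'\in C_j$, and $y\le y'$.
Then $F(y)\le F(y')$, so
\[
d(F(y),F(y'))=\frac{|F(y')|-|F(y)|}{n}\le2\gamma,
\]
which forces $i=j$.
The sets $C_i$ are therefore incomparable, and $\sum_i\mu(C_i)\le\kappa(\eta)$.
Adding the two losses of $\eta$ completes the proof.
\end{proof}

The order of $\gamma$ cannot be increased.
If $Z$ consists of $m$ uniform bits, each repeated $n/m$ times, then for large $m$ every sample is $\eta$-light, and a sample is $(2/\sqrt m)$-balanced with probability at least $15/16$.

\subsection{The Code}

By Theorem~\ref{th:structure}, the decoder can usually reduce the relative weight of the error to $1/2-\gamma$ by trying a constant number of guesses.
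Repeating each bit $O(1/\gamma^2)=O(m)$ times handles what remains, and a short hash identifies the right guess.

We use a standard family of good codes, such as padded Justesen codes~\cite{Jus72}.
There is a constant $\delta>0$ such that, for every $N$, some linear code $\mathcal C\subseteq\bin^N$ has dimension at least $\delta N$ and minimum distance greater than $2\delta N$, and a polynomial-time algorithm finds the codeword within $\delta N$ positions of a given word or reports that there is none.

\begin{theorem}\label{th:code}
For every $\epsilon\in(0,1/2)$ there is a constant $C_\epsilon$ such that the following holds.
Let $Z$ be a monotone distribution over $\bin^n$ of entropy at most $m$, where $1\le m\le n/C_\epsilon$.
There is a linear code of rate at least $1/(C_\epsilon m)$, with encoder and decoder of size $\mathrm{poly}(n)$, whose error probability on $Z$ is at most
\[
\kappa+\epsilon\le\sqrt2-1+\epsilon,
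\]
and whose undetected error probability is at most $\epsilon$.
\end{theorem}
\begin{proof}
Choose $\eta$ so that $\kappa(\eta)+5\eta+\sqrt\eta\le\kappa+\epsilon$, and let $\gamma=c_\eta/\sqrt m$.
Let $b$ be the least odd integer with $b\ge1/(4\delta\eta\gamma^2)$, so $b=O_\epsilon(m)$.
Set
\[
N=\lfloor n/b\rfloor,\qquad T=\lceil(4/\eta)\ln(1/\eta)\rceil,\qquad \ell=\lceil\log((T+2)/\eta)\rceil .
\]
We make three independent random choices:
\begin{itemize}
\item a list $\Sigma$ consisting of $0^n$, $1^n$, and $T$ independent samples from $Z$;
\item disjoint blocks $I_1,\dots,I_N\subseteq[n]$ of size $b$, cut from a uniform permutation of $[n]$;
\item a uniform matrix $H\in\bin^{\ell\times N}$.
\end{itemize}

The messages are identified linearly with the words $c\in\mathcal C$ satisfying $Hc=0$.
They form a space of dimension at least $\delta N-\ell$, which is at least $n/(C_\epsilon m)$ if $C_\epsilon$ is large enough.
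The encoder writes $c_j$ in every position of $I_j$, and $0$ in the unused positions.

For $v\in\bin^n$, let $\Maj(v)\in\bin^N$ list the majority values of $v$ on the blocks.
On input $v$, the decoder goes through all $\sigma\in\Sigma$ and looks for a word $c_\sigma\in\mathcal C$ within $\delta N$ positions of $\Maj(v+\sigma)$.
It outputs the first $c_\sigma$ with $Hc_\sigma=0$, or $\bot$ if there is none.

Suppose that $c$ is sent and the error is $z$.
Since $b$ is odd, $\Maj(v+\sigma)=c+\Maj(z+\sigma)$.
Hence $c_\sigma$ exists exactly when some $e_\sigma\in\mathcal C$ is within $\delta N$ positions of $\Maj(z+\sigma)$.
In that case $c_\sigma=c+e_\sigma$ and $Hc_\sigma=He_\sigma$.
So whether the output is correct, wrong, or $\bot$ does not depend on $c$.
We bound three bad events, over $z$ and the random choices together.

\begin{enumerate}
\item \emph{No $\sigma\in\Sigma$ satisfies $d(z,\sigma)\le1/2-\gamma$.}
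If $z$ is not $\gamma$-balanced, then $0^n$ or $1^n$ satisfies it.
If $z$ is not $\eta$-light, then one of the samples is within distance $1/4\le1/2-\gamma$ of $z$, except with probability $(1-\eta/4)^T\le\eta$.
By Theorem~\ref{th:structure}, this event has probability at most $\kappa(\eta)+3\eta$.

\item \emph{Such a $\sigma$ exists, but the first one has $|\Maj(z+\sigma)|>\delta N$.}
Fix $z$ and $\Sigma$.
The weight of $z+\sigma$ on a block is hypergeometric, with mean at most $(1/2-\gamma)b$ and variance at most $b/4$.
By Chebyshev's inequality, the majority is $1$ with probability at most $1/(4\gamma^2b)\le\delta\eta$.
By Markov's inequality, the event has probability at most $\eta$.

\item \emph{Some nonzero $e_\sigma$ satisfies $He_\sigma=0$.}
The words $e_\sigma$ do not depend on $H$, so this has probability at most $(T+2)2^{-\ell}\le\eta$.
\end{enumerate}

A wrong message can be output only in the third event.
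If none of the events occurs, some $e_\sigma$ is zero and the output is correct.
Let $p$ and $p'$ be the error probability and the undetected error probability of the randomly chosen code.
We have shown that
\[
\Exp\bigl[p+p'/\sqrt\eta\,\bigr]\le\kappa(\eta)+5\eta+\sqrt\eta\le\kappa+\epsilon<1 .
\]
Some choice of the code therefore has $p\le\kappa+\epsilon$ and $p'\le\sqrt\eta\le\epsilon$.
Wiring in $\Sigma$, the blocks, and $H$ gives polynomial-size circuits.
\end{proof}

Because the error probability is below $1/2$, independent uses of the channel remove it.

\begin{corollary}\label{cor:many}
There is a constant $C$ with the following property.
Let $Z$ be a monotone distribution over $\bin^n$ of entropy at most $m$, where $1\le m\le n/C$, and let $t\le2^{n/(Cm)}$.
Then some code of rate at least $1/(10Cm)$, with encoder and decoder of size $\mathrm{poly}(n,t)$, has error probability at most $e^{-t/600}$ on $Z^t$.
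\end{corollary}
\begin{proof}
Theorem~\ref{th:code} with $\epsilon=0.005$ gives a code with $k\ge n/(Cm)$ message bits and error probability at most $0.42$.
Concatenate it with an outer Reed--Solomon code of length $t$ and dimension $\lceil t/10\rceil$ over the field with $2^k$ elements.
The outer code has distance greater than $0.9t$, so it efficiently corrects $0.45t$ bad symbols.
The $t$ inner decoders fail independently.
By Hoeffding's inequality, more than $0.45t$ of them fail with probability at most $e^{-2(0.03)^2t}\le e^{-t/600}$.
\end{proof}

Suppose that one-way functions exist and $m=n^\alpha$ for a constant $\alpha\in(0,1)$.
With $n$ uses of the channel, rate $\Omega(n^{-\alpha})$ is achievable efficiently and with negligible error for every monotone $Z$ of entropy $m$.
By Theorem~\ref{th:rate}, the exponent $-\alpha$ cannot be increased.

\section{Conclusions}

Monotonicity of the sampler is enough to make efficient communication possible, with no bound on the number of flipped bits.
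Assuming one-way functions, however, the worst-case rate is about $1/m$ rather than $1-m/n$, and a single use of the channel fails with constant probability.
Two gaps remain.

\paragraph{The exact error probability.}
For long messages at rate $O(1/m)$, the best worst-case error probability lies between $1/e$ and $\kappa\le\sqrt2-1$.
Any better upper bound on $\kappa$ improves Theorem~\ref{th:code} with no change to the code.

\paragraph{The exact rate.}
Our two bounds on the rate differ by a factor $n^\epsilon$, or by a polylogarithmic factor under subexponential hardness.
We do not know whether rate $\omega(1/m)$ is always achievable, or whether flat monotone errors allow a higher rate than general ones.

\end{document}
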